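# Instance-Optimal Private Answers to Discrete Queries at Three Times the Privacy Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The distance-score mechanism, also called the inverse sensitivity mechanism, answers any discrete query under differential privacy. With budget $4\epsilon$, it is at least as accurate, on every database, as every $\epsilon$-private mechanism whose most likely output is always the correct one.

We show that, if a small constant loss of accuracy is allowed, the best factor is exactly 3. We construct a $3\epsilon$-private mechanism whose success probability is at least half, and whose failure probability is at most 1.53 times, that of every such competitor. It loses nothing where the competitor rarely fails. With any smaller factor, every mechanism can lose a polynomial factor in the number of outputs. Mechanisms that see only the distance scores need the factor 4. We also match every competitor on every database, with no loss, using a budget strictly below $4\epsilon$ for all $\epsilon$. For large $\epsilon$, the least budget with this property is $3\epsilon+\Theta(e^{-3\epsilon})$.

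**General Terms:** Algorithms, Security, Theory

**Keywords:** Differential privacy, instance optimality, exponential mechanism

## 1. INTRODUCTION

Many questions about sensitive data have discrete answers. A geneticist, for example, may ask which SNP is most strongly associated with a disease, or where a correlation block lies. Such answers cannot be protected by simply adding noise. Johnson and Shmatikov [11] proposed to score each possible answer by the number of records that must change to make it correct, and to sample from these scores with the exponential mechanism [14].

Their Theorem 9 shows that this *distance score* is within a factor 2 of any score that ranks the correct answer first. Asi and Duchi [1] considered a larger class of competitors: all *unbiased* mechanisms, whose most likely output is always correct. They proved that distance-based sampling with budget $4\epsilon$ matches every unbiased $\epsilon$-private mechanism on every database. To our knowledge, no smaller factor has been obtained since.

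This factor multiplies an exponent. As we show, falling short of it can reduce the success probability from nearly 1 to an inverse power of the number $k$ of outputs.

**Our contributions.** We determine the least $c$ such that, for every query, some $c\epsilon$-private mechanism keeps a constant fraction of the best competitor's success probability on every database. The answers hold for every $\epsilon>0$.

| Competitors with budget $\epsilon$ | Our mechanism may use | Least $c$ | Upper bound | Lower bound |
|---|---|---|---|---|
| Unbiased exponential mechanisms | anything | 2 | [11] | Theorem 8(c) |
| All unbiased mechanisms | distance scores only | 4 | [1] | Theorem 8(b) |
| **All unbiased mechanisms** | **anything** | **3** | Theorems 2, 5 | Theorem 8(a) |

We also show that: (1) all competitors can be matched with no loss using a budget strictly below $4\epsilon$, for example 3.10 instead of 4 when $\epsilon=1$; (2) the excess of this budget over $3\epsilon$ is unavoidable, and has the optimal order for large $\epsilon$; (3) for $c<3$, the optimal loss in success probability is a factor $\Theta(k^{1-c/3})$. All of our mechanisms rest on one technique, *smoothed normalization*.

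## 2. COMPETING WITH UNBIASED MECHANISMS

**The benchmark.** Let $f:\mathcal D\to R$ be a nonconstant query with $|R|=k$. For a mechanism $M$, write $M_r(D)=\Pr[M(D)=r]$. Its *accuracy* is $\mathrm{acc}(M,D)=M_{f(D)}(D)$.

A constant mechanism is perfectly accurate on some databases, so competitors must be restricted. Following [1], call $M$ *unbiased* if $M_{f(D)}(D)\ge M_r(D)$ for all $D$ and $r$. Our benchmark is
$$\mathrm{opt}_\epsilon(D)=\max\{\mathrm{acc}(M,D): M\text{ is unbiased and }\epsilon\text{-differentially private}\}.$$
A different competitor may be chosen for each $D$.

**Distance scores.** Let $\ell_r(D)$ be the least number of records of $D$ that must be replaced to make $r$ the correct answer, or $\infty$ if this is impossible. The distance score of [11] is
$$d(r,D)=-\ell_r(D)\quad(r\ne f(D)),\qquad d(f(D),D)=\min_{r\ne f(D)}\ell_r(D)-1 .$$
The exponential mechanism with budget $\epsilon$ and a score $q$ of sensitivity $\Delta_q$ samples $r$ with probability proportional to $e^{\epsilon q(r,D)/(2\Delta_q)}$. Theorem 9 of [11] states that, if $q$ always ranks $f(D)$ first, then
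$$d(f(D),D)-d(r,D)\ \ge\ \frac{q(f(D),D)-q(r,D)}{2\Delta_q}.$$
Thus the distance-score mechanism with budget $2\epsilon$ matches every unbiased exponential mechanism with budget $\epsilon$. Corollary 3.1 of [1] states that sampling $r$ in proportion to $e^{-2\epsilon\ell_r(D)}$ is $4\epsilon$-private and has accuracy at least $\mathrm{opt}_\epsilon(D)$.

**The challenge of going below 4.** The latter mechanism spends $2\epsilon$ on its weights and another $2\epsilon$ on their normalizing sum. One might hope to save by sampling from the same scores in a better way.

Define a *score rule* to be a fixed map $\Psi$ from score vectors to distributions on $R$. Call it $\epsilon'$-private if $D\mapsto\Psi(d(\cdot,D))$ is $\epsilon'$-differentially private for every query. The mechanisms of [1, 11] are score rules, as is permute-and-flip [13] applied to distance scores. Theorem 8(b) shows that no score rule improves on 4. Our mechanisms therefore also use the scores of *other* databases.

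## 3. TECHNICAL PRELIMINARIES

Databases are elements of $\mathcal D=\mathcal I^n$ for a finite set $\mathcal I$. We write $\rho$ for Hamming distance, and $D\sim D'$ when $\rho(D,D')=1$. The upper bounds use only that this neighbor graph is finite and connected. Throughout, $b=e^\epsilon>1$.

**Smoothness.** A function $u:\mathcal D\to[0,\infty)$ is *$\lambda$-smooth* if $u(D)\le\lambda u(D')$ whenever $D\sim D'$. A mechanism is $\epsilon'$-differentially private [7] exactly when each of its output probabilities is $e^{\epsilon'}$-smooth. Sums, maxima and minima preserve $\lambda$-smoothness. Under products and quotients, smoothness parameters multiply.

We also use the following fact about complements. If $u$ is $\lambda$-smooth and $D\sim D'$, then
$$u(D')\le\frac{\lambda}{\lambda+1}\quad\Longrightarrow\quad 1-u(D)\ \le\ 1-\frac{u(D')}{\lambda}\ \le\ \lambda\bigl(1-u(D')\bigr).\tag{1}$$

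**Abstention.** We describe our mechanisms with an extra output $\bot$, which counts as a failure. Replacing $\bot$ by a uniform element of $R$ preserves privacy, cannot lower accuracy, and preserves the order of the probabilities on $R$. After this replacement, all three mechanisms of Section 5 are themselves unbiased.

## 4. SMOOTHED NORMALIZATION

Put
$$\omega_r(D)=b^{-2\ell_r(D)},\qquad Z=\sum_{r\in R}\omega_r,\qquad Y=Z-1>0 .$$
The mechanism of [1] outputs $r$ with probability $\omega_r/Z$, and its analysis rests on the bound $\mathrm{opt}_\epsilon\le1/Z$.

The function $1/Z$ can change by a factor close to $b^2$ between neighbors. The accuracy of an unbiased competitor is its largest output probability, so it can change only by a factor $b$. A small value of $1/Z$ at one database therefore limits the competitors at all nearby databases.

To express this, let $T(p)=\min\{bp,\ 1-(1-p)/b\}$ for $p\in[0,1]$, and let $T^j$ be its $j$th iterate. An event of probability $p$ under an $\epsilon$-private mechanism has probability at most $T(p)$ on a neighboring database.

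DEFINITION 1. *The* smoothed normalizer *is*
$$G(D)=\min_{D'\in\mathcal D}T^{\rho(D,D')}\bigl(1/Z(D')\bigr).$$
*We write $\beta=1-G$.*

The function $G$ is large enough to bound every competitor and small enough to normalize the weights. It costs only $\epsilon$ in privacy.

THEOREM 1. *We have $\mathrm{opt}_\epsilon\le G\le1/Z$, and hence $GY\le\beta$. The functions $G$ and $\beta$ are positive and $b$-smooth. The functions $\omega_r$, $Z$ and $Y$ are $b^2$-smooth.*

Like the distance score, $G$ comes from a shortest-path computation on the neighbor graph, and we do not claim that it is efficiently computable in general. If $f$ depends only on a contingency table with a fixed number of cells, the computation can be run on the graph of tables in time polynomial in $n$ and $k$.

## 5. MECHANISMS

The numbers $G\omega_r$ are $b^3$-smooth and sum to at most 1. The leftover probability $1-GZ$ need not be smooth, since it may vanish on one database and not on its neighbor. This section gives three ways to handle it. All proofs appear in the appendix.

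### 5.1 Budget $3\epsilon$

NearOpt scales the weights down to leave room for $\bot$. When $G$ is close to 1, it returns that room to the correct answer. Let
$$\theta=\frac{b^3}{b^3+1},\qquad \kappa=1+\frac{b^2}{b^3+1},\qquad A=\kappa(b^2+2)^2 .$$
NearOpt outputs each $r\ne f(D)$ with probability $\theta G\omega_r$. It outputs $\bot$ with probability
$$\min\{\,1-\theta GZ,\ \ \kappa\beta-\theta GY,\ \ A\beta^3\,\},\tag{2}$$
and otherwise it outputs $f(D)$.

THEOREM 2. NearOpt *is $3\epsilon$-differentially private.*

### 5.2 No loss of accuracy

FullOpt gives the correct answer probability at least $G$ everywhere. Let $\alpha>0$ solve $1+\alpha+\alpha^2=b$, and let
$$\epsilon^*=\ln\min\{\,b^3(1+\alpha),\ \ b^3+2\,\}.$$

If the first term is the minimum, put $W=\beta/G$. FullOpt then samples in proportion to the weights
$$w_r=\omega_r\quad(r\ne f(D)),\qquad w_\bot=\alpha W,\qquad w_{f(D)}=\max\{1,\ \alpha+Y/W\}.$$

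Otherwise, FullOpt outputs $f(D)$ with probability $G$, and each $r\ne f(D)$ with probability
$$v_r=\frac{b^3}{b^3+2}\,\min\{G,1/b\}\,\omega_r .$$
The remaining probability goes to $\bot$.

THEOREM 3. FullOpt *is $\epsilon^*$-differentially private. For every $\epsilon>0$, we have $\epsilon^*<4\epsilon$ and $\epsilon^*\le3\epsilon+2e^{-3\epsilon}$.*

### 5.3 Smaller budgets

For $0<c\le3$, $\mathrm{LowBudget}_c$ flattens the weights toward the uniform distribution. It outputs each $r\in R$ with probability $(kG\omega_r)^{c/3}/(2k)$, and otherwise it outputs $\bot$.

THEOREM 4. $\mathrm{LowBudget}_c$ *is $c\epsilon$-differentially private.*

## 6. UTILITY

We first compare the mechanisms with $\mathrm{opt}_\epsilon$. We then show how little room remains for improvement.

### 6.1 Accuracy of the mechanisms

The next three theorems hold for every query, every database and every $\epsilon>0$. The first is our main guarantee. Its constants satisfy $\theta>1/2$ and $\kappa<1.53$, and both tend to 1 as $\epsilon$ grows. At $\epsilon=1$ we already have $\theta>0.95$.

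THEOREM 5. *Let $p=\mathrm{acc}(\mathrm{NearOpt},D)$. Then*
$$p\ \ge\ \theta\,\mathrm{opt}_\epsilon(D)\qquad\text{and}\qquad 1-p\ \le\ \kappa\bigl(1-\mathrm{opt}_\epsilon(D)\bigr).$$
*If $\mathrm{opt}_\epsilon(D)\ge1-e^{-4\epsilon}/6$, then $p\ge\mathrm{opt}_\epsilon(D)$.*

FullOpt gives the same comparison as [1] with a strictly smaller budget.

THEOREM 6. $\mathrm{acc}(\mathrm{FullOpt},D)\ge\mathrm{opt}_\epsilon(D)$.

With a budget below $3\epsilon$, the loss depends on the number of outputs.

THEOREM 7. $\mathrm{acc}(\mathrm{LowBudget}_c,D)\ge\frac12k^{c/3-1}\,\mathrm{opt}_\epsilon(D)$.

### 6.2 Optimality of the constants

The lower bounds come from a simple genetic query. Given $m$ SNPs, report the SNP whose number of carriers leads all others by a prescribed margin, or report 0 if there is none. An unbiased competitor can favor one SNP at three times the rate that is available to all SNPs at once.

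THEOREM 8. *Fix $\epsilon,c>0$ and $\eta\in(0,1)$. There is a constant $C$ such that the following hold for all sufficiently large $m$, with $R=\{0,\dots,m\}$ and a suitable database space.*

*(a) There is a query such that every $c\epsilon$-private mechanism has accuracy at most $Cm^{c/3-1}$ on some database $D$ with $\mathrm{opt}_\epsilon(D)\ge1-\eta$.*

*(b) Every $c\epsilon$-private score rule has accuracy at most $Cm^{c/4-1}$ on some query and database $D$ with $\mathrm{opt}_\epsilon(D)\ge1-\eta$.*

*(c) There is a query such that every $c\epsilon$-private mechanism has accuracy at most $Cm^{c/2-1}$ on some database where an unbiased exponential mechanism with budget $\epsilon$ has accuracy at least $1-\eta$.*

By part (a), **none of the three guarantees in Theorem 5 is attainable with budget $c\epsilon$ for any $c<3$**. Part (a) also shows that the exponent in Theorem 7 is optimal. In particular, at equal budgets the optimal loss is a factor $\Theta(k^{2/3})$, whereas score rules lose $\Omega(k^{3/4})$.

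### 6.3 The cost of losing nothing

Theorem 5 allows a constant loss, and FullOpt uses slightly more than $3\epsilon$. One of these two concessions is necessary.

THEOREM 9. *For every $\epsilon>0$ there are $\delta>0$ and a query for which no $\ln(e^{3\epsilon}+\delta)$-differentially private mechanism has accuracy at least $\mathrm{opt}_\epsilon(D)$ on every $D$. If $\epsilon\ge\ln4$, one may take $\delta=1/10$.*

Let $P(\epsilon)$ be the infimum of the budgets that suffice to match $\mathrm{opt}_\epsilon$ for every query on every database. Theorems 3, 6 and 9 give $3\epsilon<P(\epsilon)<4\epsilon$ for all $\epsilon>0$, and
$$e^{3\epsilon}+\tfrac1{10}\ \le\ e^{P(\epsilon)}\ \le\ e^{3\epsilon}+2\qquad(\epsilon\ge\ln4).$$

## 7. RELATED WORK

The closest results are those of Johnson and Shmatikov [11] and Asi and Duchi [1]. The benchmark and the inequality $\mathrm{opt}_\epsilon\le1/Z$ are due to the latter [1, Proposition 2.1]. McKenna and Sheldon [13] improve on the exponential mechanism for a given score. Durfee [5] improves on the inverse sensitivity mechanism for continuous outputs.

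Replacing a data-dependent quantity by a smooth bound is the idea behind smooth sensitivity [15]. Fitzsimons [8] uses a related envelope of output likelihoods, which is then normalized at the usual factor-2 cost. We smooth the normalizer itself. The map $T$ is known from optimal binomial tests [2] and from optimal mechanisms for binary queries [4]. Abstention goes back at least to propose-test-release [6].

Liu and Talwar [12] obtain a $3\epsilon$ guarantee for a different problem, selection among private candidates. Ghosh et al. [9] give a universally optimal mechanism for a single count, and Brenner and Nissim [3] rule out such mechanisms for several other queries. Theorem 8 combines the standard packing argument (see [10]) with new unbiased competitors.

## 8. CONCLUSION

Distance scores alone require four times the privacy budget to compete with all unbiased mechanisms. Smoothing their normalizer reduces the factor to three with a small constant loss of accuracy, and no mechanism can reduce it further.

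Two questions remain open. If no loss is allowed on any database, FullOpt saves only about $\epsilon^2$ over $4\epsilon$ for small $\epsilon$, and we have not determined the behavior of $P(\epsilon)/\epsilon$ as $\epsilon\to0$. It would also be useful to compute the smoothed normalizer efficiently for queries over many SNPs.

## APPENDIX

## A. PROOFS OF THE UPPER BOUNDS

### A.1 Proof of Theorem 1

Let $M$ be unbiased and $\epsilon$-private, and put $p(D)=\mathrm{acc}(M,D)=\max_rM_r(D)$. If $\ell=\ell_r(D)$ is finite, choose $D'$ at distance $\ell$ with $f(D')=r$. As in [1],
$$M_r(D)\ge b^{-\ell}M_r(D')\ge b^{-\ell}M_{f(D)}(D')\ge b^{-2\ell}p(D).$$
Summing over $r$ gives $p\le1/Z$.

The map $T$ is increasing and satisfies $x\le T(x)\le1$ on $[0,1]$. For $D\sim D'$, apply privacy to the output $f(D)$ and to its complement. This gives
$$p(D)\le T\bigl(M_{f(D)}(D')\bigr)\le T(p(D')).$$
Iterating along shortest paths gives $p\le G$. Taking $D'=D$ in Definition 1 gives $G\le1/Z<1$, and $G>0$ is immediate.

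Now let $D\sim D'$, and let $D''$ attain the minimum that defines $G(D')$. Then
$$G(D)\le T^{\rho(D',D'')+1}\bigl(1/Z(D'')\bigr)=T(G(D')).$$
This says that $G(D)\le bG(D')$ and $\beta(D')\le b\beta(D)$.

Each finite $\ell_r$ has sensitivity at most 1, so $\omega_r$ and $Z$ are $b^2$-smooth. For $Y$, compare term by term when $f(D)=f(D')$. When $f(D)\ne f(D')$, on both databases $Y$ equals $b^{-2}$ plus the sum of $\omega_r$ over $r\notin\{f(D),f(D')\}$, and we again compare term by term. ∎

### A.2 Proof of Theorems 2 and 5

The three terms of (2) are positive, because $GZ\le1$ and $GY\le\beta$. The failure probability is $\theta GY$ plus (2), that is,
$$\varphi=\min\{\,1-\theta G,\ \ \kappa\beta,\ \ \theta GY+A\beta^3\,\}.\tag{3}$$
In particular $\varphi<1$, so the mechanism is well defined.

**The output $\bot$.** The first term of (2) is $b^3$-smooth by (1), since $\theta GZ$ is $b^3$-smooth and at most $\theta$. The third term is $b^3$-smooth by Theorem 1.

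If the second term equals $\kappa\beta-\theta GY$ at $D$, then it is at most $\kappa b\beta-\theta GY/b^3$ at a neighbor. This is at most $b^3(\kappa\beta-\theta GY)$ provided that
$$\theta(b^3-b^{-3})\,GY\le\kappa(b^3-b)\,\beta .$$
The last inequality holds because $\theta(b^3-b^{-3})=b^3-1$, $GY\le\beta$, and
$$\kappa\ge1+\frac1{b^2+b}=\frac{b^3-1}{b^3-b}.$$
So the probability of $\bot$ is $b^3$-smooth. Adding $\theta GY$ shows that $\varphi$ is also $b^3$-smooth.

**Which term of (3) is smallest.** We have $1-\theta G=(1-\theta)+\theta\beta$ and $(1-\theta)/(\kappa-\theta)=1/(b^2+1)$. Together with the definition of $A$, this gives
$$1-\theta G\le\kappa\beta\iff\beta\ge\frac1{b^2+1},\qquad \kappa\beta\le A\beta^3\iff\beta\ge\frac1{b^2+2}.\tag{4}$$

**Neighbors with different answers.** On both databases $Y\ge b^{-2}$, so $\beta\ge Y/(1+Y)\ge1/(b^2+1)$. By (4), $\varphi=1-\theta G$ on both. Every $r\in R$, including the correct one, therefore has probability $\theta G\omega_r$ on both databases. This expression is $b^3$-smooth.

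**Neighbors with the same answer.** The incorrect outputs again have probability $\theta G\omega_r$. It remains to show that $1-\varphi(D)\le b^3(1-\varphi(D'))$. Write $\beta=\beta(D)$, and note that $\varphi(D')\le\kappa b\beta$.

1. If $\beta\ge1/(b^2+1)$, then $1-\varphi(D)=\theta G(D)\le b\,\theta G(D')\le b(1-\varphi(D'))$.

2. If $1/(b^2+2)\le\beta<1/(b^2+1)$, then $\varphi(D)=\kappa\beta$. It suffices that $1-\kappa\beta\le b^3(1-\kappa b\beta)$, which is equivalent to $\kappa\beta(b^4-1)\le b^3-1$. Indeed,
$$\kappa\beta(b^4-1)\le\kappa(b^2-1)\le\Bigl(1+\frac{b^2}{b+1}\Bigr)(b^2-1)=b^3-1 .$$

3. If $\beta<1/(b^2+2)$, then $\varphi(D')\le\kappa b/(b^2+2)\le\theta$, because $b^4+b^3+b\le b^5+2b^3$. Apply (1) to $\varphi$ with $\lambda=b^3$.

This proves Theorem 2.

**Accuracy.** The first two claims of Theorem 5 follow from (3) and $\mathrm{opt}_\epsilon\le G$. For the third, we have $\beta\le1-\mathrm{opt}_\epsilon\le b^{-4}/6$ and
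$$A=(1-\theta)(b^3+b^2+1)(b^2+2)^2\le27b^7(1-\theta).$$
Hence $A\beta^2\le1-\theta$, and $\varphi\le\theta\beta+(1-\theta)\beta\le1-\mathrm{opt}_\epsilon$. ∎

### A.3 Proof of Theorems 3 and 6

The bounds on $\epsilon^*$ follow from $1+\alpha<b$ and $\ln(1+x)\le x$. Fix $D\sim D'$. Unprimed quantities are evaluated at $D$, and primed ones at $D'$.

**First case.** The function $W$ is $b^2$-smooth, with $Y\le W$ and $1+W=1/G$. Thus $1\le w_{f(D)}\le1+\alpha$. On every database, the total weight $U$ satisfies
$$1+Y+\alpha W\ \le\ U\ \le\ 1+Y+\alpha/G\ \le\ (1+\alpha)/G.\tag{5}$$
The odds against the correct answer are $(Y+\alpha W)/w_{f(D)}\le W$. So the accuracy is at least $G$, with equality when $w_{f(D)}>1$.

Using (5), then $b^2=b(1+\alpha)+b\alpha^2$ and $Y\le W$, we obtain
$$U'\le1+b^2Y+\alpha b(1+W)\le(1+\alpha b)+b(1+\alpha)(Y+\alpha W)\le b(1+\alpha)U .$$
Hence any output with $w_r\le b^2w'_r$ satisfies $w_r/U\le b^3(1+\alpha)\,w'_r/U'$. This covers $\bot$. It also covers every $r\in R$ with $w_r=\omega_r$, since $w'_r\ge\omega'_r$.

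The only remaining output is $r=f(D)$ with $w_r>1$. Its probability at $D$ is $G\le bG'$. By (5), its probability at $D'$ is at least $b^{-2}/U'\ge b^{-2}G'/(1+\alpha)$. The ratio is again at most $b^3(1+\alpha)$.

**Second case.** Put $E=b^3+2$. Since $GY\le\beta$, the probability $p_\bot$ of abstaining satisfies $2\beta/E\le p_\bot\le\beta$. So the mechanism is well defined, and its accuracy is $G$.

Define $v_r$ by the same formula for all $r\in R$. It is $b^3$-smooth, and on every database it is at most the probability of $r$. This gives the privacy inequality for $r\ne f(D)$. For $r=f(D)$ we have $\omega'_r\ge b^{-2}$, so
$$G\le b\min\{G',1/b\}\le E\,v'_r .$$

Finally, $p'_\bot\le\min\{1,b\beta\}$. If $b\le2$ or $\beta\ge1/2$, this is at most $2\beta\le Ep_\bot$. Otherwise $Y\le\beta/G\le2\beta$, and
$$Ep_\bot\ge E\beta-b^2Y\ge(b^3-2b^2+2)\beta\ge b\beta\ge p'_\bot .$$
The third inequality uses $b^3-2b^2-b+2=(b-2)(b^2-1)\ge0$.

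In both cases the accuracy is at least $G\ge\mathrm{opt}_\epsilon$. ∎

### A.4 Proof of Theorems 4 and 7

The probability of each $r\in R$ is $b^c$-smooth. By concavity of $x^{c/3}$, these probabilities sum to at most $\frac12(GZ)^{c/3}\le\frac12$. By (1), the probability of $\bot$ is also $b^c$-smooth. The accuracy is $\frac12k^{c/3-1}G^{c/3}$, and $G^{c/3}\ge G\ge\mathrm{opt}_\epsilon$. ∎

## B. PROOFS OF THE LOWER BOUNDS

### B.1 Constructing competitors

LEMMA 1. *Let $f$ be a query with outputs in $R=\{0,\dots,m\}$, and let $j\in R$. Let $w_r$ be positive $b$-smooth functions with $\sum_rw_r\le4m$ and $w_{f(D)}(D)=\max_rw_r(D)$. Let $\sigma:\mathcal D\to\{0,1,\dots\}$ have sensitivity at most 1. Suppose that $\sigma(D)>0$ implies both $f(D)=j$ and $w(D')=w(D)$ for all $D'\sim D$. Then, whenever $f(D)=j$,*
$$\mathrm{opt}_\epsilon(D)\ge1-\frac{8m}{b^{\sigma(D)}w_j(D)} .$$

*Proof.* Give each $r$ probability $w_r/(8m)$, and spread the remainder uniformly over $R$. The resulting mechanism is unbiased, and it is $\epsilon$-private by (1). Now multiply the probability of $j$ by $b^\sigma$ and renormalize. This preserves unbiasedness and gives the stated accuracy.

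If $\sigma=0$ on two neighbors, their distributions are unchanged. Any other two neighbors had the same distribution before the modification. Passing from the smaller value of $\sigma$ to the larger multiplies each numerator, and also the normalizer, by a factor in $[1,b]$. So privacy is preserved. ∎

### B.2 Proof of Theorem 8

Let $s=3,4,2$ in parts (a), (b), (c), respectively. Choose a positive integer $t$ with $8b^{4-t}\le\eta$. For $m\ge b^4$, put $a=\lfloor\ln m/(s\epsilon)\rfloor\ge1$, so that
$$m\,b^{-s}<b^{sa}\le m .$$

**The query.** Take $n=m(2a+t)$ records in $\{0,1\}^m$. Let $O_j$ count the records with a 1 in position $j$, and define
$$h_j=\max\Bigl\{0,\ \Bigl\lfloor\tfrac12\bigl(O_j-\max_{i\ne j}O_i\bigr)\Bigr\rfloor\Bigr\},\qquad 1\le j\le m.$$
At most one coordinate of $h$ is positive. Replacing a record changes each difference $O_j-O_i$ by at most 2. It therefore changes each $h_j$ by at most 1, and it cannot pass from $h_j>0$ to $h_i>0$ with $i\ne j$. Consequently,
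$$\|h(D)-h(D')\|_1\le\rho(D,D').\tag{6}$$
Let $f(D)=j$ if $h_j(D)\ge a$, and $f(D)=0$ if there is no such $j$.

Let $e_j$ be the $j$th unit vector. Let $D_0$ contain $2a+t$ copies of $\mathbf 1-e_j$ for each $j$. For $0\le u\le2a+t$, obtain $D_{j,u}$ by replacing the first $u$ copies of $\mathbf 1-e_j$ by $e_j$. Then $h(D_{j,u})=ue_j$.

**Packing.** Let $N$ be $c\epsilon$-private. Some $j\ge1$ has $N_j(D_0)\le1/m$. Fix this $j$ and put $D^*=D_{j,a+t}$. Then
$$\mathrm{acc}(N,D^*)=N_j(D^*)\le b^{c(a+t)}/m\le b^{ct}\,m^{c/s-1}.\tag{7}$$
We take $C=b^{ct}$. The distances at $D^*$ are
$$\ell_j=0,\qquad\ell_0=t+1,\qquad\ell_i=2a+t\quad(i\notin\{0,j\}).\tag{8}$$
They are lower bounds by (6), and they are attained at $D_{j,a-1}$ and $D_{i,a}$. Below, $i$ ranges over $\{1,\dots,m\}\setminus\{j\}$.

**Part (a).** Put $g_r=\min\{h_r,a\}$ for $1\le r\le m$, and set
$$w_i=b^{g_i},\qquad w_0=w_j=b^{\,2a+g_j-\sum_ig_i},\qquad\sigma=\max\{0,h_j-a\}.$$
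The weights are $b$-smooth by (6). At most three of them exceed 1, and each is at most $b^{3a}\le m$, so their sum is at most $4m$. We have $w_0=w_j\ge b^a\ge w_i$, with equality throughout when $f=i$. So the correct answer always has the largest weight.

If $\sigma(D)>0$, then $h_j\ge a$ at $D$ and at its neighbors, so the weights agree there. Lemma 1 now gives
$$\mathrm{opt}_\epsilon(D^*)\ge1-8m\,b^{-t-3a}\ge1-\eta.$$
Together with (7), this proves (a).

**Part (b).** Let $N$ be the score rule applied to $f$, and obtain $j$ as above. Define a second query by
$$f'(D)=\begin{cases}0&\text{if }h_j(D)>t,\\ i&\text{if }h_i(D)\ge2a+t,\\ j&\text{otherwise.}\end{cases}$$
The distances for $f'$ at $D_0$ are exactly those in (8). They are lower bounds by (6), and they are attained at $D_{j,t+1}$ and $D_{i,2a+t}$. The rule therefore sees the same scores for $(f',D_0)$ as for $(f,D^*)$, and (7) bounds its accuracy on $(f',D_0)$.

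To construct a competitor for $f'$, put $g_i=\min\{\max\{0,h_i-t\},2a\}$, and set
$$w_i=b^{g_i},\qquad w_0=w_j=b^{\,4a-\sum_ig_i},\qquad\sigma=\max\{0,\,t-\|h\|_1\}.$$
As before, the weights are $b$-smooth and sum to at most $4m$. We have $w_0=w_j\ge b^{2a}\ge w_i$, with equality throughout when $f'=i$. If $\sigma(D)>0$, then $f'(D)=j$, and all $g_i$ vanish at $D$ and at its neighbors. For the query $f'$, Lemma 1 gives
$$\mathrm{opt}_\epsilon(D_0)\ge1-8m\,b^{-t-4a}\ge1-\eta .$$

**Part (c).** Consider the score
$$q(r,D)=-\ell_r(D^*)-\bigl|\rho(D,D^*)-\ell_r(D^*)\bigr| ,$$
which has sensitivity 1. We have $q(r,D)\le-\rho(D,D^*)$, with equality whenever $\ell_r(D^*)\le\rho(D,D^*)$. This condition holds for $r=f(D)$, so the exponential mechanism with score $q$ is unbiased.

With budget $\epsilon$, its weights at $D^*$ are $b^{-\ell_r(D^*)}$. By (8), its failure probability there is at most
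$$b^{-t}(1+m\,b^{-2a})\le b^{-t}(1+b^2)\le\eta.$$
Together with (7), this proves (c). ∎

### B.3 Proof of Theorem 9

**Reduction to a tree.** It suffices to give an example whose neighbor graph is a finite tree. To see this, root a tree with $n$ edges, and send each vertex to the indicator vector of its path to the root. This is an isometric embedding $\iota$ into $\{0,1\}^n$.

Extend $\iota^{-1}$ to a map $\pi$ from $\{0,1\}^n$ to the tree that does not increase distances, one database $D$ at a time. The balls with center $\pi(D')$ and radius $\rho(D,D')$, over the databases $D'$ already assigned, intersect pairwise. By the Helly property of subtrees they have a common vertex, which we take as $\pi(D)$.

Composing with $\pi$ turns the query and its unbiased private competitors on the tree into a query and unbiased private competitors on databases. Composing with $\iota$ turns a private mechanism on databases into one on the tree. So a lower bound on the tree carries over.

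**The tree.** Fix $K\ge3$ with $(K-2)/(K-1)>1/b$. The outputs are 0 and the elements of disjoint sets $R_1,\dots,R_K$, each of size $L$.

The root $z$ has children $x_1,\dots,x_K$. For each $i$ and each $r\notin R_i\cup\{0\}$, attach to $x_i$ a path of two edges ending in a leaf $y_{i,r}$. Set $f(y_{i,r})=r$, and $f=0$ on all other vertices.

Let $p_L$ be the least value of $\mathrm{opt}_\epsilon$ at a leaf. We claim that
$$\liminf_{L\to\infty}Lp_L\ge\frac{b^6}{K-1+b^{-4}}.\tag{9}$$

**The competitors.** By symmetry, it suffices to consider a leaf $y_{1,s}$. Take $\gamma\in(1,b)$ with $(K-2)/(K-1)\ge1/\gamma$. Put $j(v)=0$ on the subtree of $x_1$, $j(z)=1$, and $j(v)=2$ elsewhere.

At a vertex $v$, give each output in $R_1$ the *base weight* $\gamma^{j(v)-4}$. Give each other nonzero output the base weight
$$1-\frac{\gamma^{j(v)-4}-\gamma^{-4}}{K-1}\ \in\ [1/\gamma,1].$$
The base weights are $\gamma$-smooth and at most 1. At every vertex they sum to $\Lambda=L(K-1+\gamma^{-4})$.

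Define the *cap* at $v$ to be $\gamma^{4+\rho(v,x_1)}$ on the path from $x_1$ to $y_{1,s}$, and $\gamma^{4-\rho(v,x_1)}$ elsewhere. The cap is $\gamma$-smooth and lies in $[1,\gamma^6]$.

Outputs 0 and $s$ receive the cap as their weight everywhere. Every other output $r$ receives its base weight, with two exceptions. At each leaf $y_{i,r}$ it receives the cap. At the parent of that leaf it receives the geometric mean of its weights at $x_i$ and $y_{i,r}$.

From $x_1$ to $y_{1,r}$, the weight of such an $r$ rises from 1 to $\gamma^2$. From $x_i$ to $y_{i,r}$ with $i\ne1$, it rises from at least $\gamma^{-2}$ to 1. Hence all weights are $\gamma$-smooth. No weight exceeds the cap, and the correct answer always attains it.

At each vertex, at most three outputs have a weight other than a base weight, so the total is within $3\gamma^6$ of $\Lambda$. Normalizing gives an unbiased mechanism whose probabilities are smooth with parameter
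$$\gamma\,\frac{\Lambda+3\gamma^6}{\Lambda-3\gamma^6},$$
which is at most $b$ for large $L$. Its accuracy at $y_{1,s}$ is at least $\gamma^6/(\Lambda+3\gamma^6)$. Letting $L\to\infty$ and then $\gamma\to b$ proves (9).

**The contradiction.** Suppose that $N$ is $(\ln E)$-private and has accuracy at least $\mathrm{opt}_\epsilon$ everywhere. Then $N_r(x_i)\ge p_L/E^2$ for each of the $(K-1)L$ outputs $r\notin R_i\cup\{0\}$.

So the set $R_i\cup\{0\}$ has probability at most $1-(K-1)Lp_L/E^2$ at $x_i$, and at most $E$ times this at $z$. These $K$ sets cover all outputs, and hence
$$1\le K\bigl(E-(K-1)Lp_L/E\bigr).$$
By (9), this is impossible for large $L$ whenever
$$\Phi(E):=K\Bigl(E-\frac{b^6}{E}\cdot\frac{K-1}{K-1+b^{-4}}\Bigr)<1 .$$
Our choice of $K$ gives
$$\Phi(b^3)=\frac{K}{b\,(K-1+b^{-4})}<1.$$
By continuity, $\Phi(b^3+\delta)<1$ for some $\delta>0$.

If $b\ge4$, take $K=3$ and $E=b^3+\delta$ with $\delta=1/10$. Then $E-b^6/E\le2\delta$, and so
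$$\Phi(E)\le3\Bigl(2\delta+\frac1{2b}\Bigr)\le\frac{39}{40}<1 .\qquad∎$$
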